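# Monotone Multi-Index Models with Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone multi-index model applies a coordinate-wise monotone transfer function to $k$ nonnegative linear combinations of the input variables. We ask how the sample size must grow with $k$. We show that the unknown transfer function costs $\exp(k^{1/2+o(1)})$ samples at fixed accuracy, however many variables the indices involve. The result holds for i.i.d. inputs whose density satisfies mild conditions, and it needs no Lipschitz or identifiability assumption. For Gaussian inputs, and for every smooth input distribution with a logarithmic Sobolev inequality, the cost at squared error $\epsilon$ is $(k/\epsilon)^{O(\sqrt k/\epsilon)}$. The exponent $1/2$ is optimal. For uniform binary inputs the result is false: $\exp(\Omega(k/\epsilon^2))$ samples are needed.

## 1 Introduction

Consider the regression model $\mathbb E[Y\mid X]=f(\beta^TX)$, where $f:\mathbb R^k\to[0,1]$ is coordinate-wise monotone and $\beta$ is a nonnegative $d\times k$ matrix with at most $s$ nonzero rows. Gamarnik and Gaudio [16] call this a *monotone multi-index* (MMI) model. For inputs with i.i.d. continuous coordinates, and under Lipschitz and Hessian conditions on $f$, they show that $C_1\log d+C_2$ samples suffice. They hold $k$ and $s$ fixed, and their bound is informative only for $n>2^{s^2}$. In their motivating example, however, $k$ is a number of time periods, which need not be small. Must the sample size be exponential in the number of indices?

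If each index is a single coordinate, the answer is no. Bshouty and Tamon [8] showed that monotone functions of $k$ independent bits can be learned from $k^{O(\sqrt k/\epsilon)}$ samples. This is nearly optimal [7], and the $\sqrt k$ in the exponent persists for continuous product distributions [6, 22] and high-temperature Ising models [9]. The indices of an MMI model, by contrast, can be strongly dependent. Applying the Bshouty–Tamon bound to the active coordinates puts $\sqrt s$ in the exponent, and $s$ can be arbitrarily large compared with $k$. We show that $s$ can be replaced by $k$ for continuous inputs, and that it cannot for binary inputs.

Other existing approaches do not give a subexponential bound. Isotonic regression in dimension $k$ has rate $n^{-1/k}$, up to logarithms and factors depending on $k$ [18]. For Gaussian inputs, the surface area method of [21] leads to polynomials in $k$ variables with degree of order $k$, a space of exponential dimension. The number of indices can be removed from the exponent of the rate under the much stronger constraint of entire monotonicity [28]. For the case $k=1$, see [14, 19]. To our knowledge, no bound subexponential in $k$ was known for general monotone transfer functions, even with Gaussian inputs and known $\beta$.

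### 1.1 Notation

We write $|x|$ for the Euclidean norm and $(f\circ\beta)(x)=f(\beta^Tx)$. The symbol $\preceq$ denotes the coordinate-wise order on vectors and the semidefinite order on symmetric matrices. Let $\mathcal O_{d,s,k}$ be the set of $d\times k$ matrices with orthonormal columns and at most $s$ nonzero rows. The rows of $Q\in\mathcal O_{d,s,k}$ are denoted $v_1,\dots,v_d\in\mathbb R^k$, so that $\sum_i v_iv_i^T=I$ and $\sum_i|v_i|^2=k$. The letter $G$ denotes a standard Gaussian vector independent of everything else.

For a random variable $h\ge0$, let $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. The conditional version is $\operatorname{Ent}(h\mid\mathcal G)$. Let $\|g\|_2^2=\mathbb E\,g(X)^2$. An *$\epsilon$-cover* of a class $\mathcal F$ is a set of functions such that each member of $\mathcal F$ is within *squared* $L_2$ distance $\epsilon$ of one of them. The smallest size of such a cover is $N(\mathcal F,\epsilon)$. A cover can be taken inside $\mathcal F$ at the cost of a factor $4$ in $\epsilon$.

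### 1.2 The Model

Let $1\le k\le s\le d$ and $0<\epsilon\le1/2$. Define
$$\mathcal F_{d,s,k}=\{g:\mathbb R^d\to[0,1]\ \text{Borel and monotone}:\ g=f\circ Q\text{ for some } f \text{ and some } Q\in\mathcal O_{d,s,k}\}.$$
This class contains every MMI model with a Borel transfer function. Indeed, $g=f\circ\beta$ is monotone, and $g(x)=g(QQ^Tx)$ whenever the column space of $Q$ contains that of $\beta$. The non-sparse case $s=d$ is allowed.

We observe $n$ independent copies of $(X,Y)$, where
$$\mathbb E[Y\mid X]=g^\star(X),\qquad |Y-g^\star(X)|\le\eta,\qquad g^\star\in\mathcal F_{d,s,k}.\tag{1}$$

**Definition 1.** Let $\kappa\ge1$. A random vector $X$ is *$\kappa$-regular* if it has a density $e^{-V}$ with $V\in C^2$ and $-\kappa I\preceq\nabla^2V\preceq\kappa I$, and if
$$\operatorname{Ent}(h(X))\le\frac\kappa2\,\mathbb E\frac{|\nabla h(X)|^2}{h(X)}\quad\text{for all smooth }h>0.$$

This logarithmic Sobolev inequality implies Gaussian tails and $\operatorname{Cov}(X)\preceq\kappa I$ [3, Chapter 5]. We assume that the law of $X$ is known and is of one of two kinds.

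* **Design (A).** The coordinates are i.i.d. with a density $p_0\le p^\star$. The density has finite moments of all orders and is bounded below by a positive constant on some interval.
* **Design (B).** The vector $X$ is $\kappa$-regular. Its coordinates may be dependent.

Design (A) includes the uniform density and every continuous compactly supported density, so it covers the setting of [16]. Design (B) includes the standard Gaussian distribution and all smooth strongly log-concave distributions. Since the class is translation invariant, we take $\mathbb EX=0$.

Under (A) we also fix an arbitrary $\gamma\in(0,1)$. Constants $C,c>0$ may change from line to line. They depend only on $\eta$ and on $(p_0,\gamma)$ or $\kappa$, and never on $d,s,k,\epsilon$.

### 1.3 Outline

Let $P=QQ^T$, and let $\ell_i=P_{ii}$ be the *leverage score* of coordinate $i$. If $g=f\circ Q$ is monotone, then it is also monotone along the unit vectors $u_i=Pe_i/\sqrt{\ell_i}$. For smooth $g$,
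$$\sum_i\ell_iu_iu_i^T=P,\qquad \sum_i\ell_i|\partial_{u_i}g|=\sum_i\sqrt{\ell_i}\,\partial_ig.\tag{2}$$
Consider a process that resamples $X$ along $u_i$ at rate $\ell_i$. The first identity says that it moves at unit rate in every direction of the index space. The second says that the total sensitivity of $g$ to these moves is a single directional derivative, along a vector of length $\sqrt k$. The expectation of that derivative is $O(\sqrt k)$.

Section 2 converts a sensitivity bound into a covering bound. Section 3 constructs the resampling process for regular designs. Section 4 reduces design (A) to a regular design together with $k^{1+o(1)}$ exceptional coordinates. Section 5 combines these results, Section 6 treats lower bounds, and Section 7 lists open questions.

### 1.4 Contributions

Let
$$\Phi=\frac{\sqrt k}{\epsilon}\Big(\frac k\epsilon\Big)^{\gamma}\ \text{ under (A)},\qquad \Phi=\frac{\sqrt k}{\epsilon}\log\frac k\epsilon\ \text{ under (B)}.$$

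**Theorem 1.** *Under design (A) or (B), there is an estimator $\hat g$ in model (1) such that $\mathbb P(\|\hat g-g^\star\|_2^2\ge\epsilon)\le\epsilon$ whenever*
$$n\ \ge\ \frac C\epsilon\Big(s\log\frac{ed}s+sk\log\frac s\epsilon\Big)+e^{C\Phi}.$$

The first term pays for the support and the index space. The second pays for the transfer function, and it does not involve $s$ or $d$. The next result shows that the exponent $1/2$ is optimal and that the assumptions on the design cannot simply be dropped.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, and suppose that either*

1. *the coordinates of $X$ are i.i.d. with a density, $\epsilon\ge k^{-1/2}$, and $n\le\exp(c\sqrt k/\epsilon)$; or*
2. *$X$ is uniform on $\{0,1\}^d$, $k\ge2$, $s\ge k^2/\epsilon^2$, and $n\le\exp(ck/\epsilon^2)$.*

*Then for every estimator there is a noiseless MMI model for which $\mathbb P(\|\hat g-g^\star\|_2^2\ge\epsilon)\ge2\epsilon$.*

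Part 1 is essentially the lower bound of [7]. We include it because one argument gives both parts. The transfer functions used there are not required to be Lipschitz.

For example, fix a small $\epsilon$, and let $s\ge k^2/\epsilon^2$ and $\log d$ be polynomial in $k$. The logarithm of the sample complexity is then as follows.

| Coordinates of $X$ | Logarithm of the sample complexity |
|---|---|
| Standard Gaussian | between $c\sqrt k$ and $C\sqrt k\log k$ |
| Uniform on $[0,1]$, or any design (A) | $k^{1/2+o(1)}$ |
| Uniform on $\{0,1\}$ | at least $ck$ |

Theorem 1 follows from a covering bound, Theorem 3, which is proved in Section 5. All other proofs are in Section 8.

## 2 Covering Functions of Small Energy

Given $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_m$ and weights $w_i\ge0$, define
$$\mathcal E(F,F')=\sum_iw_i\,\mathbb E\operatorname{Cov}(F,F'\mid\mathcal G_i).$$
We call $\mathcal E(F)=\mathcal E(F,F)$ the *energy* of the random variable $F$. It is a squared seminorm, and $\mathcal E(F)\le(\sum_iw_i)\mathbb EF^2$.

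**Lemma 1.** *Let $\xi$ take values in a finite set $\Omega$, and let $R\ge\max\{\sum_iw_i,\ \log|\Omega|,\ 1/\epsilon\}$. Suppose that*

* *(a) given any one $\mathcal G_i$, the conditional law of $\xi$ is almost surely supported on at most $R$ points;*
* *(b) $\operatorname{Ent}(h(\xi))\le\sum_iw_i\,\mathbb E\operatorname{Ent}(h(\xi)\mid\mathcal G_i)$ for all $h\ge0$.*

*Then for $\Gamma\ge1$, the class $\mathcal A=\{f:\Omega\to[0,1]:\mathcal E(f(\xi))\le\Gamma\}$ satisfies $\log N(\mathcal A,\epsilon)\le R^{C\Gamma/\epsilon}$ under the law of $\xi$. The constant $C$ is absolute.*

The proof uses eigenfunctions of a Markov generator in place of the Fourier basis, as proposed by Kanade and Mossel [20]. We count small eigenvalues through the trace of the semigroup, as in [1], and bound the trace by Gross's hypercontractivity argument [15, 17]. No lower bound on the conditional probabilities is assumed.

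## 3 Resampling in the Index Space

Let $X$ be $\kappa$-regular, and let $P$ be an orthogonal projection of rank at most $k$. Define $\ell_i$ and $u_i$ as in Section 1.3, omitting the coordinates with $\ell_i=0$. Set
$$T=X+(2\kappa)^{-1/2}G,\qquad \mathcal G_i=\sigma\big(T,\ X-\langle X,u_i\rangle u_i\big).\tag{3}$$
Conditioning on $T$ makes the law of $X$ strongly log-concave, a device taken from [10, 11].

**Lemma 2.** *(i) If $h\ge0$ is bounded and Borel, and $h(x)=h(Px)$, then*
$$\operatorname{Ent}(h(X))\le3(1+2\kappa^2)\sum_i\ell_i\,\mathbb E\operatorname{Ent}(h(X)\mid\mathcal G_i).$$
*(ii) If $g$ is $C^1$ with bounded gradient, $0\le g\le1$, and $g(x)=g(Px)$, then*
$$\sum_i\ell_i\,\mathbb E\operatorname{Var}(g(X)\mid\mathcal G_i)\le2\sum_i\sqrt{\ell_i}\,\mathbb E|\partial_ig(X)|,\qquad \sum_i\sqrt{\ell_i}\,\mathbb E\,\partial_ig(X)\le\sqrt{\kappa k}.$$

Part (i) adapts the transport argument of Ascolani, Lavenant and Zanella [2] for the Gibbs sampler. Non-orthogonal directions are handled with the Brenier map, in the manner of Barthe [5].

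We will later round $Q$ to a finite net, so we allow a small violation of monotonicity. For $Q\in\mathcal O_{d,s,k}$ and $\Lambda\ge1$, let $\mathcal M(Q,\Lambda)$ consist of the functions $f\circ Q$ where $f:\mathbb R^k\to[0,1]$ has bounded derivatives of all orders and
$$|\nabla f|\le\Lambda,\qquad\langle\nabla f,v_i\rangle\ge-1/s\quad\text{for all }i.$$

**Proposition 1.** *Let $[d]=H\cup L$ be a partition. Suppose that $X_L$ is $\kappa$-regular, or that $L$ is empty. Suppose also that the coordinates $X_i$, $i\in H$, have variance at most $\kappa$ and are independent of each other and of $X_L$. With $K=k+|H|$,*
$$\log N(\mathcal M(Q,\Lambda),\epsilon)\le(K\Lambda/\epsilon)^{C\sqrt K/\epsilon},$$
*where $C$ depends only on $\kappa$.*

## 4 Reduction to Regular Designs

The Lipschitz constant appears only in the base of the bound in Proposition 1. A crude smoothing is therefore enough.

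**Lemma 3.** *Under (A) or (B), there is a constant $C_0\ge1$, depending only on $p_0$ or $\kappa$, such that the following holds with $\Lambda=(k/\epsilon)^{C_0}$. For every $g=f\circ Q\in\mathcal F_{d,s,k}$, there is $f_0\circ Q\in\mathcal M(Q,\Lambda)$ with $\langle\nabla f_0,v_i\rangle\ge0$ for all $i$ and $\|f_0\circ Q-g\|_2^2\le\epsilon$.*

A density in design (A) may have jumps or disconnected support, so it need not be regular. We replace it by a regular density with many matching moments.

**Lemma 4.** *Under (A), for every integer $M\ge1$ there is a positive continuous density $\tilde p$ with the same first $M$ moments as $p_0$, all of whose product powers are $\kappa$-regular for one $\kappa=\kappa(p_0,M)$.*

**Lemma 5.** *Assume (A), and let $\gamma'\in(0,1)$. There are a density $\tilde p$ as in Lemma 4 and a constant $C$, depending only on $p_0$ and $\gamma'$, with the following property. For every $Q\in\mathcal O_{d,s,k}$ and $\Lambda\ge1$, there is $H\subseteq[d]$ with $|H|\le Ck(k\Lambda/\epsilon)^{\gamma'}$ such that*
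$$|\mathbb E\psi(Q^TX)-\mathbb E\psi(Q^T\tilde X)|\le\epsilon.$$
*Here $\tilde X$ has independent coordinates, with density $p_0$ on $H$ and $\tilde p$ off $H$, and $\psi:\mathbb R^k\to[0,1]$ is any function with bounded derivatives of all orders and $|\nabla\psi|\le4\Lambda$.*

The proof is a Lindeberg replacement in which smoothness is supplied by a smooth component of $p_0$, as in [4]. The set $H$ is a matrix version of Servedio's critical index [25]. Its size is controlled by the determinant argument used for ridge leverage scores in [12].

## 5 Estimation Guarantees for Many Indices

**Algorithm 1 (MMI regression over a cover).**

*Input:* samples $(X^{(j)},Y^{(j)})_{j=1}^n$, the law of $X$, and $s,k,\epsilon$.

1. Choose a smallest $(\epsilon/8)$-cover $\mathcal N$ of $\mathcal F_{d,s,k}$, and truncate its members to $[0,1]$.
2. Return a minimizer $\hat g$ of $\sum_j(Y^{(j)}-g(X^{(j)}))^2$ over $g\in\mathcal N$.

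The algorithm is an exhaustive search, and we claim no bound on its running time.

**Remark 1.** The isotonic fit of [16] cannot be used in its place, even when $\beta=I_k$ is known. That fit vanishes at every point that dominates no sample, and these points have expected measure at least $1-n2^{-k}$.

**Theorem 3.** *Under (A) or (B),*
$$\log N(\mathcal F_{d,s,k},\epsilon)\le s\log\frac{ed}s+Csk\log\frac s\epsilon+e^{C\Phi}.$$

*Proof.* Dividing $\epsilon$ by a constant changes only the constants on the right. It is therefore enough to construct a $C\epsilon$-cover. Let $\Lambda=(k/\epsilon)^{C_0}$ be as in Lemma 3. We first show that for every $Q\in\mathcal O_{d,s,k}$,
$$\log N(\mathcal M(Q,\Lambda),5\epsilon)\le e^{C\Phi}.\tag{4}$$

Under (B), this follows from Proposition 1 with $H=\emptyset$.

Under (A), apply Lemma 5 with $\gamma'=\gamma/(1+C_0)$. Then $K=k+|H|\le Ck(k/\epsilon)^\gamma$, so $\epsilon^{-1}\sqrt K\log(K\Lambda/\epsilon)\le C\Phi$. After enlarging $\kappa$ to exceed the variance of $p_0$, Proposition 1 applies to $\tilde X$. It gives a $4\epsilon$-cover under the law of $\tilde X$ that lies inside $\mathcal M(Q,\Lambda)$ and has log-cardinality at most $e^{C\Phi}$. For any two members $f_1\circ Q$ and $f_2\circ Q$ of this class, $\psi=(f_1-f_2)^2$ is admissible in Lemma 5. The same functions therefore form a $5\epsilon$-cover under the law of $X$. This proves (4).

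Next let $\rho=\epsilon/(s\Lambda)$. By a volume argument on each possible support, $\mathcal O_{d,s,k}$ contains a $\rho$-net $\mathcal Q$ in Frobenius norm with
$$\log|\mathcal Q|\le\log\binom ds+sk\log\frac{3\sqrt k}\rho\le s\log\frac{ed}s+Csk\log\frac s\epsilon.$$

Given $g=f\circ Q\in\mathcal F_{d,s,k}$, take $f_0$ from Lemma 3 and $Q'\in\mathcal Q$ with $\|Q-Q'\|_F\le\rho$. The rows $v_i'$ of $Q'$ satisfy $\langle\nabla f_0,v_i'\rangle\ge-\Lambda\rho\ge-1/s$. Hence $f_0\circ Q'\in\mathcal M(Q',\Lambda)$. Since $X$ is centered with covariance at most $CI$,
$$\|f_0\circ Q-f_0\circ Q'\|_2^2\le\Lambda^2\,\mathbb E|(Q-Q')^TX|^2\le C\Lambda^2\rho^2\le C\epsilon.$$
The union of the covers (4) over $Q'\in\mathcal Q$ is thus a $C\epsilon$-cover of $\mathcal F_{d,s,k}$. ∎

## 6 Lower Bounds

For even $\lambda$, a *slice function* on $\{0,1\}^\lambda$ is a Boolean function equal to $1$ above the middle layer and to $0$ below it. Every slice function is monotone. Following [7], we compose slice functions with Talagrand's noise-sensitive monotone function [23, 26].

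**Lemma 6.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\ge1$, let $\lambda\ge m$ be even, and let $n\le2^{\lambda/2-1}$. There is a monotone $A:\{0,1\}^m\to\{0,1\}$ such that, for independent uniformly random slice functions $\phi_j$ and*
$$g(x^1,\dots,x^m)=A(\phi_1(x^1),\dots,\phi_m(x^m)),$$
*every estimator based on $n$ noiseless uniform samples has $\mathbb E\|\hat g-g\|_2^2\ge c_0\sqrt{m/\lambda}$.*

With continuous inputs, we represent $g$ using one index per bit, or $m\lambda$ indices in all. With binary inputs, an observation of Rosenbloom [24] represents each slice function with two indices, so $2m$ suffice. This accounts for the two exponents in Theorem 2.

## 7 Conclusion

For continuous designs, the cost of an unknown monotone transfer function is exponential in roughly the square root of the rank of the model, whatever the number of active variables. Several questions remain. We do not know whether the factor $(k/\epsilon)^\gamma$ under design (A) can be made logarithmic, or whether the logarithm under design (B) is needed. It would also be useful to have an estimator that does not use the law of $X$, and one whose running time matches the sample size once the index space is known.

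## References

[1] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for Unique Games and related problems. *FOCS*, 2010.

[2] F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.

[5] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[6] H. Black. Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. arXiv:2310.12375.

[7] E. Blais, C. Canonne, I. Oliveira, R. Servedio, L.-Y. Tan. Learning circuits with few negations. *RANDOM*, 2015.

[8] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.

[9] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.

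[10] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[11] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[12] M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.

[13] D. Cordero-Erausquin, A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 2019.

[14] R. Dai, H. Song, R. Barber, G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

[15] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[16] D. Gamarnik, J. Gaudio. Estimation of monotone multi-index models. arXiv:2006.02806.

[17] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[18] Q. Han, T. Wang, S. Chatterjee, R. Samworth. Isotonic regression in general dimensions. *Ann. Statist.*, 2019.

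[19] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

[20] V. Kanade, E. Mossel. MCMC learning. *COLT*, 2015.

[21] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[22] R. Kunsch. High-dimensional function approximation: breaking the curse with Monte Carlo methods. arXiv:1704.08213.

[23] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures Algorithms*, 2003.

[24] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inform. Process. Lett.*, 1997.

[25] R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 2007.

[26] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[27] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

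[28] Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.

## 8 Deferred Proofs

Besides textbook facts about entropy and logarithmic Sobolev inequalities [3], we use three published results.

* **(F1)** [10, forward step in the proof of Theorem 3]. If $\mu$ satisfies the logarithmic Sobolev inequality of Definition 1, then for every probability measure $\nu$ and $t>0$,
$$\mathrm{KL}\big(\nu*\mathcal N(0,tI)\,\|\,\mu*\mathcal N(0,tI)\big)\le\frac{\kappa}{\kappa+t}\,\mathrm{KL}(\nu\|\mu).$$
* **(F2)** [13, extending Caffarelli's theory]. The Brenier map between two positive, locally Hölder probability densities on $\mathbb R^m$ with finite second moments is a $C^1$ diffeomorphism with symmetric positive definite derivative.
* **(F3)** [27, matrix Chernoff bound]. Let $\Sigma$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\tau$, with $\mathbb E\Sigma\succeq aI$. Then $\Sigma\succeq(a/2)I$ with probability at least $1-ke^{-a/(8\tau)}$.

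### Proof of Lemma 1

Let $\mu$ be the law of $\xi$, and put $M=R^4$. Note that $R\ge2$.

*Step 1: entropy and covariance.* We claim that for a probability vector $\pi$, a function $F\ge0$, and $p\ge2$,
$$\operatorname{Ent}_\pi(F^p)\le8(p+\log M)\operatorname{Cov}_\pi(F,F^{p-1})+\mathbb E_\pi\Big[F^p\log_+\frac1{M\pi}\Big].\tag{5}$$
Normalize $h=F^p$ to have mean one, so that $h\le1/\pi$. Define
$$a(h)=h\log h-h+1,\qquad b(h)=h-h^{1-1/p}-(h-1)/p.$$
Both functions and their first derivatives vanish at $1$. Moreover $a''=1/h$ and $b''=p^{-1}(1-p^{-1})h^{-1-1/p}$. Thus $b\ge0$, and $a\le2ep\,b\le 8p\,b$ on $[0,e^p]$.

For $h>e^p$ we have $b(h)\ge(1-1/e-1/2)h\ge h/8$. In this range,
$$a(h)\le h\log h\le8(\log M)\,b(h)+h\log_+\frac1{M\pi}.$$
Finally, $\mathbb E_\pi a(h)=\operatorname{Ent}_\pi(h)$, and $\mathbb E_\pi b(h)=1-\mathbb E_\pi F^{p-1}\le\operatorname{Cov}_\pi(F,F^{p-1})$ because $\mathbb E_\pi F\le1$. This proves (5).

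*Step 2: removing unlikely states.* Let $\pi_i$ be the conditional law of $\xi$ given $\mathcal G_i$, and set
$$U(\omega)=\sum_iw_i\,\mathbb E\Big[\log_+\frac1{M\pi_i(\xi)}\,\Big|\,\xi=\omega\Big].$$
Since $x\log_+(1/(Mx))\le1/M$, condition (a) gives $\mathbb EU(\xi)\le R^2/M=R^{-2}$. The set
$$B=\{\omega:\ \mu(\omega)\ge R^{-2}/|\Omega|,\ U(\omega)\le1\}$$
therefore has $\mu(B^c)\le2R^{-2}$. By (b) and (5), every $F\ge0$ vanishing off $B$ satisfies
$$\operatorname{Ent}_\mu(F^p)\le8(p+\log M)\,\mathcal E(F,F^{p-1})+\mathbb E_\mu F^p.\tag{6}$$

*Step 3: counting eigenvalues.* On the functions vanishing off $B$, define $\mathcal L$ by $\langle\mathcal LF,F'\rangle_\mu=\mathcal E(F,F')$. This operator is self-adjoint and positive semidefinite. Its off-diagonal entries are nonpositive, so $e^{-t\mathcal L}$ preserves positivity.

Let $F>0$ on $B$ and $F_t=e^{-t\mathcal L}F$. Let $p(t)$ solve $p'=p^2/(8(p+\log M))$ with $p(0)=2$. By (6),
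$$\frac d{dt}\log\|F_t\|_{p}=\frac{p'}{p^2}\frac{\operatorname{Ent}_\mu(F_t^p)}{\mathbb E_\mu F_t^p}-\frac{\mathcal E(F_t,F_t^{p-1})}{\mathbb E_\mu F_t^p}\le\frac{p'}{p^2}.$$
Hence $\|F_t\|_{p(t)}\le e^{1/2}\|F\|_2$.

The exponent $p$ reaches $3R$ at a time $t_0\le8\log(3R)+4\log M\le C\log R$. Every point of $B$ has mass at least $e^{-3R}$, so $\|F_{t_0}\|_\infty\le e^{3/2}\|F\|_2$. By continuity and positivity, this extends to all $F$.

Let $(\lambda_j,\phi_j)$ be an orthonormal eigensystem of $\mathcal L$. The last bound says that $\sum_je^{-2t_0\lambda_j}\phi_j(\omega)^2\le e^3$ for each $\omega\in B$. Integrating over $\omega$ shows that at most $e^{3+2t_0\lambda}$ eigenvalues are at most $\lambda$.

*Step 4: the cover.* For $f\in\mathcal A$,
$$\|f\mathbf 1_{B^c}\|_2^2\le2R^{-2}\le\epsilon,\qquad \mathcal E(f\mathbf 1_B)\le2\Gamma+2R\mu(B^c)\le4\Gamma.$$
Thus $f$ is within distance $2\sqrt\epsilon$ of the unit ball of $\operatorname{span}\{\phi_j:\lambda_j\le4\Gamma/\epsilon\}$. This space has dimension $D\le R^{C\Gamma/\epsilon}$, and its unit ball is covered by $(3/\sqrt\epsilon)^D$ balls of radius $\sqrt\epsilon$. We obtain a $9\epsilon$-cover of $\mathcal A$. Applying the argument with $\epsilon/9$ and $9R$ completes the proof. ∎

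### Proof of Lemma 2

*(i)* By (F1) with $t=1/(2\kappa)$, we have $\operatorname{Ent}(\mathbb E[h(X)\mid T])\le\frac{2\kappa^2}{1+2\kappa^2}\operatorname{Ent}(h(X))$. The chain rule then gives
$$\operatorname{Ent}(h(X))\le(1+2\kappa^2)\,\mathbb E\operatorname{Ent}(h(X)\mid T).$$
Given $T$, the vector $X$ has a density $\pi=e^{-U}$ with $\kappa I\preceq\nabla^2U\preceq3\kappa I$.

Add an orthonormal basis of $\ker P$ to the vectors $u_i$, giving each new vector weight $\ell_i=1$. Then $\sum_i\ell_iu_iu_i^T=I$. Let $E_i$ be the expected entropy of $h$ under $\pi$, conditional on the projection onto $u_i^\perp$. For the functions in the lemma, $E_i=0$ in the added directions. It remains to show that every bounded Borel $h\ge0$ satisfies
$$\operatorname{Ent}_\pi(h)\le3\sum_i\ell_iE_i.\tag{7}$$

By dominated convergence and homogeneity, we may assume that $h$ is smooth, lies between two positive constants, and has $\pi$-mean one. Let $S$ be the Brenier map from $\nu=h\pi$ to $\pi$. By (F2) and a change of variables,
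$$\log h=\log\det DS-U\circ S+U.\tag{8}$$
Put $\Delta(x)=S(x)-x$ and $S_i(x)=x+\frac13\langle\Delta(x),u_i\rangle u_i$. The map $S_i$ sends each line parallel to $u_i$ increasingly onto itself. Its Jacobian is $J_i=\frac23+\frac13u_i^T(DS)u_i$.

The measure $\nu$ and its image $\nu_i$ under $S_i$ have the same projection onto $u_i^\perp$. By the chain rule and data processing,
$$E_i\ge\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu_i\|\pi)=\int(\log J_i-U\circ S_i+U)\,d\nu.\tag{9}$$
The integral is well defined because $J_i\ge2/3$, $U$ grows quadratically, and $\Delta\in L_2(\nu)$.

Concavity of the logarithm gives $\log J_i\ge\frac13u_i^T(\log DS)u_i$. Hence $\sum_i\ell_i\log J_i\ge\frac13\log\det DS$. The upper and lower bounds on $\nabla^2U$ give, in turn,
$$\sum_i\ell_i(U\circ S_i-U)\le\frac13\langle\nabla U,\Delta\rangle+\frac\kappa6|\Delta|^2\le\frac13(U\circ S-U).$$
Summing (9) and using (8), we get $\sum_i\ell_iE_i\ge\frac13\int\log h\,d\nu$. This is (7).

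*(ii)* Given $\mathcal G_i$, the position of $X$ on its line has a $\kappa$-strongly log-concave density $q$, with distribution function $F$. If $t$ is to the right of the mode, then $q(t+r)\le q(t)e^{-\kappa r^2/2}$ for $r\ge0$, so $1-F(t)\le2q(t)$. Similarly, $F(t)\le2q(t)$ to the left of the mode. For independent $t,t'\sim q$, the restriction of $g$ to the line therefore satisfies
$$\operatorname{Var}_q(g)\le\tfrac12\mathbb E|g(t)-g(t')|\le\int|g'|F(1-F)\le2\int|g'|q.$$
Since $\nabla g=P\nabla g$, we have $\ell_i\partial_{u_i}g=\sqrt{\ell_i}\,\partial_ig$. This proves the first inequality.

For any vector $a$, the Cauchy–Schwarz inequality and integration by parts give
$$\int|\partial_ae^{-V}|\le\big(\mathbb E(\partial_aV)^2\big)^{1/2}=\big(\mathbb E\,a^T\nabla^2V a\big)^{1/2}\le\sqrt\kappa\,|a|.\tag{10}$$
Take $a_i=\sqrt{\ell_i}$, so that $|a|^2\le k$. Then $\mathbb E\,\partial_ag=-\int g\,\partial_ae^{-V}\le\sqrt{\kappa k}$. ∎

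### Proof of Proposition 1

*Discretization.* Let $Z=Q^TX$ and $\theta=\epsilon/K$. Since $\mathbb E|Z-\mathbb EZ|^2\le\kappa k$, the cube with center $\mathbb EZ$ and half-side $\sqrt{\kappa k/\theta}$ contains $Z$ with probability at least $1-\theta$. Partition it into $m^k$ equal subcubes of diameter at most $\sqrt\theta/\Lambda$, with $m\le(K\Lambda/\epsilon)^C$. Treat the complement of the cube as one more cell. Every line meets at most $km+1$ cells.

Let $\xi$ be the cell containing $Z$. For $g=f\circ Q\in\mathcal M(Q,\Lambda)$, let $\bar f$ assign to each subcube the value of $f$ at its center, and $0$ to the outer cell. Then
$$\mathbb E(g(X)-\bar f(\xi))^2\le2\theta.\tag{11}$$

*The $\sigma$-fields.* Let $P$ project $\mathbb R^L$ onto the column space of the submatrix $Q_L$. For fixed $X_H$, the vector $Z$ is a function of $PX_L$. Note that $\ell_i=0$ whenever $v_i=0$. We use the following $\sigma$-fields and weights.

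* For $i\in H$, take $\sigma(X_j:j\ne i)$, with weight $1$.
* For $i\in L$ with $\ell_i>0$, take the $\sigma$-field (3) of $X_L$, enlarged by $X_H$, with weight $3(1+2\kappa^2)\ell_i$.

The total weight is at most $CK$. Given any one of these $\sigma$-fields, $Z$ is confined to a line. Thus condition (a) and the size requirements of Lemma 1 hold with $R=(K\Lambda/\epsilon)^C$.

For $h=h(\xi)\ge 0$, tensorization of entropy gives
$$\operatorname{Ent}(h)\le\sum_{i\in H}\mathbb E\operatorname{Ent}(h\mid X_j,\ j\ne i)+\mathbb E\operatorname{Ent}(h\mid X_H).$$
Applying Lemma 2(i) to the last term proves condition (b).

*The energy.* We have $|\partial_ig|\le\partial_ig+2/s$, and at most $s$ rows of $Q$ are nonzero. By Lemma 2(ii), the terms with $i\in L$ contribute at most $C(\sqrt{\kappa k}+2)$ to $\mathcal E(g(X))$.

For $i\in H$ with $v_i\ne0$, replace $X_i$ by an independent copy $X_i'$ to obtain $X^{[i]}$. Put
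$$D_i=(g(X)-g(X^{[i]}))\operatorname{sign}(X_i-X_i').$$
The contribution of coordinate $i$ is $\frac12\mathbb ED_i^2\le\mathbb E|D_i|$, and $|D_i|\le D_i+2|X_i-X_i'|/s$. By symmetry, $\mathbb ED_i=2\mathbb E[g(X)\sigma_i(X_i)]$, where $\sigma_i(x)=\mathbb E\operatorname{sign}(x-X_i')$. The variables $\sigma_i(X_i)$ are independent, centered, and bounded by one. Therefore
$$\sum_i\mathbb E|D_i|\le2\sqrt{|H|}+2\sqrt{2\kappa}.$$

We conclude that $\mathcal E(g(X))\le C\sqrt K$. By (11),
$$\mathcal E(\bar f(\xi))\le2\mathcal E(g(X))+CK\theta\le C\sqrt K.$$
Lemma 1 and (11) now give a $6\epsilon$-cover of the required size. Replace $\epsilon$ by $\epsilon/6$. ∎

### Proof of Lemma 3

Let $f_0(z)=\mathbb Ef(z+\delta G)$. All derivatives of $f_0$ are bounded, and $|\nabla f_0|\le1/\delta$. The function $(f_0\circ Q)(x)=\mathbb Eg(x+\delta QG)$ is monotone, so $\langle\nabla f_0,v_i\rangle\ge0$.

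Let $a_i=|v_i|$, so that $|a|=\sqrt k$. If $|z|\le r$, then $-ra\preceq Qz\preceq ra$. By monotonicity,
$$\|f_0\circ Q-g\|_2^2\le\mathbb P(\delta|G|>r)+\mathbb E[g(X+ra)-g(X-ra)].$$
With $\delta=r\epsilon/(3\sqrt k)$, the first term is at most $\epsilon/3$. It remains to prove that
$$|\mathbb Eg(X\pm ra)-\mathbb Eg(X)|\le\epsilon/3\quad\text{for }r=(\epsilon/k)^C.\tag{12}$$

Under (B), the left side is at most $r\sqrt{\kappa k}$ by (10).

Under (A), write $p_0=c\varphi+(1-c)p_1$, where $0<c\le1/2$, both $\varphi$ and $p_1$ are densities, and $\varphi$ is the square of a smooth compactly supported function. Then $J=\int\varphi'^2/\varphi<\infty$ and $p_1\le2p^\star$. Generate $X$ from this mixture, and let $S$ be the random set of coordinates drawn from $\varphi$. Put
$$\tau=\frac{c^2\epsilon}{24k},\qquad H_0=\{i:|v_i|^2>\tau\},\qquad\Sigma=\sum_{i\in H_0\cup S}v_iv_i^T.$$
Then $|H_0|\le k/\tau$ and $\mathbb E\Sigma\succeq cI$. Also, $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\sum_{i\notin H_0}|v_i|^4\le k\tau$. Hence $\Sigma\succeq(c/2)I$ except with probability at most $\epsilon/6$.

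Condition on a set $S$ for which this holds. Let $b_i=v_i^T\Sigma^{-1}Q^Ta$ for $i\in H_0\cup S$, and $b_i=0$ otherwise. Then $Q^Tb=Q^Ta$ and $|b|^2\le2k/c$. In particular, $g(X\pm ra)=g(X\pm rb)$.

Shifting the coordinates in $S$ by $\pm rb_S$ changes their joint density by at most $r\sqrt J|b|$ in $L_1$. Shifting a coordinate $i\in H_0\setminus S$ changes the expectation of $g$ by at most $2p^\star r|b_i|$, because $\int|\phi(x+t)-\phi(x)|\,dx\le|t|$ for monotone $\phi:\mathbb R\to[0,1]$. The total change is at most
$$r|b|\big(\sqrt J+2p^\star\sqrt{k/\tau}\big).$$
This is at most $\epsilon/6$ for $r=(\epsilon/k)^C$, which proves (12). ∎

### Proof of Lemma 4

Consider the probability densities $h(x)e^{-x^2/2}$ with $h$ smooth, positive, and constant outside a compact set. Their vectors of first $M$ moments form a convex set $\mathcal K\subset\mathbb R^M$. The closure of $\mathcal K$ contains $(x,\dots,x^M)$ for every $x$, as one sees by mixing a narrow bump at $x$ with a small multiple of the Gaussian density. Being closed and convex, it also contains the moment vector of $p_0$.

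Suppose this vector is not an interior point of the closure. A supporting hyperplane then gives a nonconstant polynomial $q$ with $q(x)\ge\mathbb Eq(X_1)$ for all $x$. Thus $q(X_1)$ is almost surely constant, which is impossible because $X_1$ has a density. A convex subset of $\mathbb R^M$ has the same interior as its closure, so the vector lies in $\mathcal K$.

Let $\tilde p$ be a corresponding density. Then $(\log\tilde p)''$ is bounded. Since $h$ lies between two positive constants, the Holley–Stroock perturbation principle gives a logarithmic Sobolev inequality for $\tilde p$. This inequality passes to products with the same constant [3, Chapter 5]. ∎

### Proof of Lemma 5

Set
$$R=k\Lambda/\epsilon,\qquad\delta=\frac1{16R},\qquad M=\lceil2+4/\gamma'\rceil,\qquad\tau=\tau_0R^{-\gamma'/2},$$
where the constant $\tau_0\le1/2$ is chosen at the end. Let $\tilde p$ match $M$ moments of $p_0$. Adding $\delta G$ to the argument of $\psi$ changes each of the two expectations by at most $4\Lambda\delta\sqrt k\le\epsilon/4$. It is enough to show that the perturbed expectations differ by at most $\epsilon/2$.

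*Choice of $H$.* Start with $L=[d]$ and $H=\emptyset$. Define
$$\Sigma=\delta^2I+\sum_{i\in L}v_iv_i^T,\qquad\tau_i=v_i^T\Sigma^{-1}v_i.$$
While some $i\in L$ has $\tau_i>\tau$, move it to $H$ and recompute these quantities. Each move multiplies $\det\Sigma$ by $1-\tau_i\le e^{-\tau}$. The determinant starts at $(1+\delta^2)^k$ and never falls below $\delta^{2k}$. Hence
$$|H|\le k\tau^{-1}\log(1+\delta^{-2})\le C\tau_0^{-1}kR^{\gamma'}.$$
At termination, $\tau_i\le\tau$ for all $i\in L$, and $\sum_{i\in L}\tau_i\le k$.

*One replacement.* We replace $X_i$ by $\tilde X_i$ for one $i\in L$ at a time. At step $i$, write
$$S=\delta G+\sum_{j\ne i}W_jv_j,\qquad\chi(t)=\mathbb E\psi(S+tv_i),$$
where the $W_j$ are independent, each with density $p_0$ or $\tilde p$. By Taylor's theorem and the matching moments, this step changes the expectation by at most $C\sup_t|\chi^{(M)}(t)|$.

Both densities dominate $c\varphi$ for some $c\in(0,1/2]$, where $\varphi$ is as in the proof of Lemma 3. Independently for each $j\in L\setminus\{i\}$, assign each of the colors $1,\dots,M$ with probability $c/M$, and no color otherwise. Draw the colored $W_j$ from $\varphi$, and the uncolored ones from the corresponding residual densities.

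Given the colors, $S$ has the law of an independent sum $S_0+S_1+\dots+S_M$. Here $S_0$ collects the uncolored coordinates and those in $H$, and for $m\ge1$ we set
$$S_m=\frac\delta{\sqrt M}G_m+\sum_{j\text{ of color }m}W_jv_j,\qquad\Sigma_m=\frac{\delta^2}MI+\sum_{j\text{ of color }m}v_jv_j^T.$$

Let $y=\Sigma_m^{-1}v_i$. For any $\zeta$ that is bounded with bounded derivatives, integration by parts gives $\mathbb E\,\partial_{v_i}\zeta(S_m)=\mathbb E[\zeta(S_m)A_m]$, where
$$A_m=\frac\delta{\sqrt M}\langle y,G_m\rangle-\sum_{j\text{ of color }m}\langle y,v_j\rangle\frac{\varphi'}{\varphi}(W_j).$$
These expectations are conditional on the colors. The summands of $A_m$ are independent and centered, so $\mathbb EA_m^2\le\max\{1,J\}\,v_i^T\Sigma_m^{-1}v_i$. Using one color for each of the $M$ derivatives, and then averaging over the colors, we obtain
$$\sup_t|\chi^{(M)}(t)|\le C\,\mathbb E\prod_{m=1}^M(v_i^T\Sigma_m^{-1}v_i)^{1/2}.\tag{13}$$

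Since $\tau_i\le1/2$,
$$\mathbb E\Sigma_m\succeq\frac cM(\Sigma-v_iv_i^T)\succeq\frac c{2M}\Sigma.$$
After splitting its deterministic term into small equal pieces, $\Sigma^{-1/2}\Sigma_m\Sigma^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $\tau$. By (F3), $\Sigma_m\succeq\frac c{4M}\Sigma$ for all $m$, except with probability at most $Mke^{-c/(16M\tau)}$. On the exceptional event we use $\Sigma_m\succeq(\delta^2/M)I$. Thus (13) is at most
$$C\tau_i^{M/2}+Cke^{-c/(16M\tau)}\delta^{-M}|v_i|^M.$$

*Summation.* Since $\sum_i|v_i|^M\le k$, the total error is at most
$$Ck\tau^{M/2-1}+CR^{M+2}e^{-c/(16M\tau)}.$$
The choice of $M$ gives $\tau^{M/2-1}\le\tau_0/R$. With $N=\lceil2(M+3)/\gamma'\rceil$, we also have $e^{-c/(16M\tau)}\le C\tau^N\le C\tau_0R^{-M-3}$. The total error is therefore at most $C\tau_0k/R\le C\tau_0\epsilon$. This constant $C$ does not depend on $\tau_0$, so a small enough $\tau_0$ completes the proof. ∎

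### Proof of Theorem 1

For $g\in\mathcal N$, let $D_g=(Y-g(X))^2-(Y-g^\star(X))^2$. Then
$$\mathbb ED_g=\|g-g^\star\|_2^2,\qquad|D_g|\le(1+2\eta)|g(X)-g^\star(X)|.$$
In particular, $D_g$ is bounded and $\operatorname{Var}(D_g)\le C\,\mathbb ED_g$. By Bernstein's inequality, with probability at least $1-2|\mathcal N|e^{-cn\epsilon}$, the sample mean of every $D_g$ is within $\frac12\mathbb ED_g+\epsilon/16$ of $\mathbb ED_g$.

Some $g\in\mathcal N$ has $\mathbb ED_g\le\epsilon/8$. On this event, therefore,
$$\frac12\|\hat g-g^\star\|_2^2-\frac\epsilon{16}\le\frac32\cdot\frac\epsilon8+\frac\epsilon{16},$$
and so $\|\hat g-g^\star\|_2^2<\epsilon$. It suffices to take $n\ge C\epsilon^{-1}\log(2|\mathcal N|/\epsilon)$. Apply Theorem 3, and absorb the remaining factors of $1/\epsilon$ into $e^{C\Phi}$. ∎

### Proof of Lemma 6

In this proof and the next, $|b|$ denotes the number of ones in a binary vector $b$. Let $b$ be uniform on $\{0,1\}^m$, and obtain $b'$ by flipping each bit independently with probability $\delta$. We first recall why some monotone $A$ satisfies
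$$\mathbb P(A(b)\ne A(b'))\ge c\delta\sqrt m\qquad\text{for }0\le\delta\le\frac1{2\sqrt m}.\tag{14}$$
By the Fourier expansion, the left side is a nonnegative combination of the concave functions $1-(1-2\delta)^j$. It is therefore enough to treat $\delta=1/(2\sqrt m)$. For bounded $m$, take $A(b)=b_1$.

For large $m$, let $w=\lceil\sqrt m\rceil$. Let $A$ be the OR of a Poisson number of terms, with mean $2^w$. Each term is the AND of $w$ independently and uniformly chosen variables. With probability bounded below, $m/2\le|b|\le m/2+\sqrt m$, at most $\sqrt m$ bits are flipped, and at least $\sqrt m/8$ ones are flipped.

Fix such a pair $(b,b')$. The number of terms satisfied by $b'$ is Poisson with mean $(2|b'|/m)^w\le e^8$. The number satisfied by $b$ but not by $b'$ is an independent Poisson variable with mean
$$(2|b|/m)^w\big[1-(|b\wedge b'|/|b|)^w\big]\ge1-e^{-1/8}.$$
Hence $A(b)=1$ and $A(b')=0$ with probability bounded below, and some realization of $A$ satisfies (14).

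The size $N=\binom\lambda{\lambda/2}$ of the middle layer is even, and $n\le N/2$. Condition on the sample inputs. For each $j$, choose $N/2$ points of the middle layer, including all those that occur in block $j$ of the sample, and reveal $\phi_j$ on them. This information determines the observed labels, so revealing it cannot increase the Bayes risk.

Let $\phi$ and $\phi'$ be conditionally independent copies given the revealed values, with corresponding functions $g$ and $g'$. The Bayes risk is $\frac12\mathbb P(g(x)\ne g'(x))$ for a fresh uniform $x$. The pairs $(\phi_j(x^j),\phi_j'(x^j))$ are independent and have uniform marginals. Each pair disagrees with probability
$$\delta=\frac{N}{4\cdot2^{\lambda}}\in\Big[\frac1{8\sqrt\lambda},\frac1{4\sqrt\lambda}\Big].$$
Since $\lambda\ge m$, inequality (14) completes the proof. ∎

### Proof of Theorem 2

We may truncate the estimator to $[0,1]$. An expected loss of at least $3\epsilon$ then implies a loss of at least $\epsilon$ with probability at least $2\epsilon$. Let $t=3\epsilon/c_0\ge\epsilon$, and take $c$ small enough that $t\le1/16$. We apply Lemma 6 with $m/\lambda\ge t^2$ and $\lambda\ge4$. It then gives expected loss at least $3\epsilon$ for all $n\le2^{\lambda/4}$.

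*Part 1.* Let $m=\lceil t\sqrt k\rceil\le2t\sqrt k$, and let $\lambda$ be the largest even integer not exceeding $\sqrt k/(2t)$. Then $m\lambda\le k$, $m/\lambda\ge t^2$, and $\lambda\ge\sqrt k/(4t)\ge m$.

Take the first $k$ coordinates as the indices, and threshold $m\lambda$ of them at the median. This produces independent uniform bits by a monotone map. The remaining information in the inputs is independent of the slice functions. Lemma 6 therefore applies.

*Part 2.* Let $m=\lfloor k/2\rfloor$, and let $\lambda$ be the largest even integer not exceeding $m/t^2$. Then $m\lambda\le k^2/\epsilon^2\le s$ and $\lambda\ge m/(2t^2)\ge m$. For each block $j$, use the two nonnegative indices
$$\sum_{i=1}^\lambda(1+2^{-i})x^j_i\qquad\text{and}\qquad\sum_{i=1}^\lambda(1-2^{-i})x^j_i.$$
If $k$ is odd, repeat one index.

Suppose $\beta^Tx\preceq\beta^Ty$. Adding the two inequalities for block $j$ gives $|x^j|\le|y^j|$. If equality holds, then $\sum_i2^{-i}x_i^j=\sum_i2^{-i}y_i^j$, which forces $x^j=y^j$. In either case $\phi_j(x^j)\le\phi_j(y^j)$, and so $g(x)\le g(y)$.

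Define $f(z)=\max\{g(x):\beta^Tx\preceq z\}$, with $\max\emptyset=0$. This function is monotone, and $g=f\circ\beta$ on $\{0,1\}^d$. Every function in Lemma 6 is thus an MMI model with $k$ indices, and the lemma gives the result. ∎
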